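# Lower bounds on the solution error of a kernel-based large-update interior-point method for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounibane and Chalekh proved that a large-update method for semidefinite optimization, built on a kernel function $\psi_r$ with $r$ of order $\sqrt n$, reaches a duality gap of order $\varepsilon$ in $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. We determine how far this guarantee carries over from the gap to the solution itself. Our lower bounds hold on every strictly feasible problem whose optimal matrices are unique, nonzero and strictly complementary. They hold for almost every starting triple $(X^0,S^0,\mu_0)$, along a sequence $\varepsilon\to0$. On these problems the central path has error $O(\varepsilon)$. With exact line search, a fixed update parameter, a fixed threshold and large $n$, the method has error of order $\sqrt\varepsilon$. With the default step, threshold $\tau=an$ and large $n$, the error exponent is at most $\frac12+\Theta(n^{-c})$, where $c=\frac12(1-1/\sqrt{1+2a})$, and this is sharp on an open set of starts. For $a\ge\frac12$, no rule that selects damped steps from a list of polynomial size enlarges the excess over $\frac12$ by more than a factor $O(\log n)$.

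**Keywords** Semidefinite optimization, Kernel functions, Large-update methods, Error bounds, Lower bounds.

**AMS subject classifications** 90C22, 90C51

## 1. Introduction

We study the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ 1\le i\le m,\ X\succeq0\}$$

together with its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices $A_i$ are linearly independent, and both problems are assumed strictly feasible. We call the pair *regular* if its optimal matrices $X^*,S^*$ are unique and nonzero and $X^*+S^*\succ0$. Regularity is generic when $1\le m<n(n+1)/2$, by [1]. An example is $\min\{\operatorname{tr}(CX):\operatorname{tr}X=1,\ X\succeq0\}$ with $n\ge2$, when the smallest eigenvalue of $C$ is simple.

Peng, Roos and Terlaky [13] obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update methods. Bounibane and Chalekh [5] derived it for the kernel function

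$$\psi_r(z)=\frac{z^2-1}{2}-\int_1^z r^{1/w-1}\,dw,\qquad r\ge e,\tag{1}$$

whose case $r=e$ goes back to [2]. For an update parameter $\theta$ and a threshold $\tau$ they choose

$$r=1+2\left(\frac{n\theta+2\tau+2\sqrt{2n\tau}}{2(1-\theta)}\right)^{1/2}.\tag{2}$$

These bounds concern the duality gap. In linear optimization, a feasible point with gap $\varepsilon$ is within $O(\varepsilon)$ of the optimal set [6]. In strictly complementary SDO, the general bound is $O(\sqrt\varepsilon)$ [16], while the central path achieves $O(\varepsilon)$ [10].

Square-root behavior is known for certain continuous off-central paths [9, 14]. Kojima, Shida and Shindoh [7] gave an example suggesting that predictor-corrector methods need extra centering to converge fast. Slow convergence caused by a lack of strict complementarity is studied in [4, 11, 15]. We know of no earlier lower bound of order larger than $\varepsilon$ for the iterates of a polynomial interior-point method that holds on every regular problem.

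We prove three such bounds for the method of [5]. Each holds for almost every starting triple, along a sequence $\varepsilon\to0$. With $r$ given by (2) and $\theta$ fixed, they read as follows.

- With exact line search, fixed $\tau$ and large $n$, the error has order $\sqrt\varepsilon$ (Theorem 1). For the values $\theta=0.9$ and $\tau=3$ tested in [5], $n\ge23$ suffices.
- With the default step of [5], $\tau=an$ and large $n$, the error exponent is at most $\frac12+(1+o(1))\gamma$ for an explicit, polynomially small $\gamma$. This is sharp on an open set of starts (Theorem 2).
- If also $a\ge\frac12$, the exponent remains at most $\frac12+O(\gamma\log n)$ for every rule that chooses damped steps (Definition 1) from a list of polynomial size, even a rule that knows the solution (Theorem 3).

Thus the method delivers essentially half as many digits of the solution as of the gap. The tuning of $r$ can be the cause: with $r=e$ and $\theta=\frac12$, exact line search gives error $O(\varepsilon)$ near the central path when $n$ is large (Proposition 1).

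Three ideas are borrowed. The block scaling by $\sqrt\mu$ follows [9, 10]. Pulling a stable set back along the iteration is the scheme used for saddle points in [8]. The volume count in Lemma 12 is modeled on data-rate bounds in control theory [17].

Section 2 recalls the algorithm and introduces coordinates that extend it to $\mu=0$. Section 3 gives the properties of the kernel function and of its search direction. Section 4 proves the lower bounds, Section 5 evaluates them for the parameters of [5], and Section 6 concludes.

Throughout, $\mathbf S^n$ is the space of symmetric matrices, $N=n(n+1)/2$ is its dimension, $I$ is the identity and $\|\cdot\|$ is the Frobenius norm. We write

$$\psi=\psi_r,\qquad q=\log r,\qquad \beta=(1-\theta)^{-1/2}.$$

From Section 2 on, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem and on the parameters.

## 2. Preliminaries

### 2.1. The search direction and the algorithm

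Let $(X,S)$ be strictly feasible and $\mu>0$. Let $v_1\le\dots\le v_n$ be the eigenvalues of $(XS/\mu)^{1/2}$, and put

$$\Psi=\sum_i\psi(v_i),\qquad \delta=\frac12\Big(\sum_i\psi'(v_i)^2\Big)^{1/2},\qquad \phi(z)=\frac{\psi'(z)}z .$$

Let $W\succ0$ be the Nesterov–Todd matrix [12], defined by $WSW=X$, and let $\mathcal L=\{H\in\mathbf S^n:\operatorname{tr}(A_iH)=0\text{ for all }i\}$. In unscaled form, system (10) of [5] is

$$\Delta X+W\Delta S\,W=-\phi\big((XS/\mu)^{1/2}\big)X,\qquad \Delta X\in\mathcal L,\quad \Delta S\in\mathcal L^\perp.\tag{3}$$

For invertible $Q$ and $s>0$, this system and the numbers $v_i$ are preserved by the change of variables

$$(X,S,\mu)\mapsto(QXQ^T,\ sQ^{-T}SQ^{-1},\ s\mu).\tag{4}$$

**Algorithm 1**

> **Input:** $\tau\ge1$, $\theta\in(0,1)$, and a strictly feasible triple $(X^0,S^0,\mu_0)$ with $\Psi\le\tau$.
>
> **For** $k=1,2,\dots$:
> 1. Set $\mu:=(1-\theta)\mu$.
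> 2. While $\Psi\ge\tau$, solve (3), choose $\alpha>0$ and set $(X,S):=(X,S)+\alpha(\Delta X,\Delta S)$.
> 3. Record $(X^k,S^k,\mu_k):=(X,S,\mu)$.

The output for accuracy $\varepsilon$ is the first record with $n\mu_k<\varepsilon$, so $\mu_k=\Theta(\varepsilon)$. Its error is

$$\mathrm{err}_k=\|X^k-X^*\|+\|S^k-S^*\|.$$

"Almost every start" refers to Lebesgue measure on the admissible triples, including the coordinate $\mu_0$. The normalization $\mu_0=1$ of [5] is recovered by dividing $C$ and $S^0$ by $\mu_0$.

*Exact line search* minimizes $\Psi$ along the direction. The *default step* is

$$\tilde\alpha=\frac1{8\delta q\,\big(1+q^{-1}\log(1+4\delta)\big)^2}.\tag{5}$$

We use the following facts from [5, Lemmas 3, 6, 7, 12, 13].

- **(F1)** $\psi(z)\ge\frac12(z-1)^2$ and $\Psi\le2\delta^2$.
- **(F2)** If $\Psi\le\tau$ before an update of $\mu$, then $\Psi\le\bar\Psi:=\tau+\frac{\theta}{2(1-\theta)}(\sqrt n+\sqrt{2\tau})^2$ after it.
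- **(F3)** If $\Psi\ge1$, the default step preserves strict feasibility and lowers $\Psi$ by at least $\tilde\alpha\delta^2$.

In particular, every inner loop terminates under either step rule.

### 2.2. Coordinates at the optimal solution

Fix a regular problem. By (4) we may assume $X^*=\operatorname{diag}(I_p,0)$ and $S^*=\operatorname{diag}(0,I_{n-p})$ with $0<p<n$. This changes errors by bounded factors only.

For $Z\in\mathbf S^n$, write $Z=Z_d+Z_o$ for its block-diagonal and block off-diagonal parts. The off-diagonal matrices form a space of dimension $N_o=p(n-p)\ge n-1$.

**Lemma 1**
The following linear map from $\mathcal L\times\mathcal L^\perp$ to $\mathbf S^n$ is bijective:

$$(H,K)\mapsto U=\begin{pmatrix}K_{11}&H_{12}+K_{12}\\ (H_{12}+K_{12})^T&H_{22}\end{pmatrix}.$$

*Proof*
If $U=0$, then $0=\operatorname{tr}(HK)=-2\|H_{12}\|^2$. Hence $H=\operatorname{diag}(H_{11},0)$ and $K=\operatorname{diag}(0,K_{22})$. The pair $(X^*+sH,S^*+sK)$ is then optimal for small $s$, so uniqueness gives $H=K=0$. The two spaces have equal dimension. □

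Apply the lemma to $(H,K)=(X-X^*,S-S^*)$. We describe $(X,S,\mu)$ by the *state* $(Z,t)$, where $t=\sqrt\mu$ and $U=t^2Z_d+tZ_o$. This change of coordinates preserves null sets, and

$$\mathrm{err}=\Theta\big(t^2\|Z_d\|+t\|Z_o\|\big).\tag{6}$$

Transformation (4) with $Q=\operatorname{diag}(I,t^{-1}I)$ and $s=t^{-2}$ sends $(X,S,\mu)$ to $(\hat X,\hat S,1)$, where

$$\hat X=\begin{pmatrix}X_{11}&X_{12}/t\\X_{12}^T/t&Z_{22}\end{pmatrix}=X^*+\mathcal H_t(Z),\qquad \hat S=\begin{pmatrix}Z_{11}&S_{12}/t\\S_{12}^T/t&S_{22}\end{pmatrix}=S^*+\mathcal K_t(Z).$$

Since $H$ and $K$ are linear in $U$, the maps $\mathcal H_t,\mathcal K_t$ are linear in $Z$ and polynomial in $t$. They are therefore defined for all real $t$, and $Z$ can be read off from $(\mathcal H_t(Z),\mathcal K_t(Z))$. The identities

$$\operatorname{tr}\big(\mathcal H_t(Z)\mathcal K_t(Z)\big)=0,\qquad \operatorname{tr}(\hat X\hat S)=\operatorname{tr}Z\tag{7}$$

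hold for $t>0$, hence for all $t$. At $t=0$ we have

$$\hat X=\operatorname{diag}(I,Z_{22})+\mathcal H_0(Z_o),\qquad \hat S=\operatorname{diag}(Z_{11},I)+\mathcal K_0(Z_o),\tag{8}$$

where $\mathcal H_0(Z_o)$ and $\mathcal K_0(Z_o)$ are off-diagonal and sum to $Z_o$.

Let $\Omega=\{(Z,t)\in\mathbf S^n\times\mathbb R:\hat X,\hat S\succ0\}$. This set is open, and its slices with fixed $t$ are convex and nonempty. On $\Omega$ we define $v_i$, $\Psi$ and $\delta$ from $(\hat X,\hat S,1)$. The search direction becomes the solution $F=F(Z,t)$ of

$$\mathcal H_t(F)+\hat W\mathcal K_t(F)\hat W=-\phi\big((\hat X\hat S)^{1/2}\big)\hat X,\qquad \hat W\hat S\hat W=\hat X.\tag{9}$$

This system is nonsingular, even at $t=0$. Indeed, if its left side vanishes, taking the inner product with $\mathcal K_t(F)$ and using (7) gives $\mathcal K_t(F)=0$, and then $\mathcal H_t(F)=0$. Thus $F$, $\Psi$ and $\delta^2$ are real analytic on $\Omega$.

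A step and an update are the maps

$$T(Z,t)=(Z+\alpha F(Z,t),\,t),\qquad R(Z,t)=(\beta^2Z_d+\beta Z_o,\ t/\beta).$$

The map $R$ preserves $\Omega$ and multiplies every $v_i$ by $\beta$.

**Lemma 2**
For every $c>0$, the set $\{(Z,t)\in\Omega:\Psi\le c,\ |t|\le c\}$ is compact. Consequently, every run satisfies $\mathrm{err}_k=O(\sqrt{\mu_k})$.

*Proof*
On this set the $v_i$ are bounded above and away from zero. Since $Z_d\succ0$ and $\operatorname{tr}Z=\sum v_i^2$, the matrix $Z_d$ is bounded. Positive definiteness gives

$$\|\hat X_{12}\|^2\le\operatorname{tr}\hat X_{11}\operatorname{tr}Z_{22}=O(1+\|Z_o\|),$$

and the same bound holds for $\hat S_{12}$. Hence $Z_o$ is bounded. Limit points lie in $\Omega$ because $\det(\hat X\hat S)$ is bounded away from zero. The last claim follows from (6). □

## 3. Properties of the kernel function and its search direction

### 3.1. Kernel function properties

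From (1),

$$\phi(z)=1-\frac{r^{1/z-1}}z,\qquad \psi''(z)=1+\frac q{z^2}\,r^{1/z-1}.$$

So $\phi$ is strictly increasing, $\psi''$ is decreasing, and $\phi<1<\psi''$. Define

$$g(x)=x\,\phi(\sqrt x)\quad(x>0),\qquad \kappa(z)=\frac{\psi''(z)}{\phi(z)}\quad(z>1).$$

The function $g$ is analytic and not affine. The function $\kappa$ is decreasing and exceeds $1$. Moreover,

$$g'(z^2)=\frac{\phi(z)+\psi''(z)}2<\psi''(z),\qquad \frac{z\phi'(z)}{\phi(z)}=\kappa(z)-1.\tag{10}$$

Let $\Omega'=\{(Z,t)\in\Omega:\Psi>0\}$.

**Lemma 3**
For each $t$, the Hessian of $\Psi(\cdot,t)$ is positive definite. The set $\Omega'$ is connected, and the exact line search step is unique and analytic on it.

*Proof*
Write $\psi(z)=\frac12z^2-\frac qr\log z+u(z)$. Then

$$u'(z)=-\frac{e^{q/z}-q/z}{r}<0,\qquad u''(z)=\frac{q\,(e^{q/z}-1)}{rz^2}>0.$$

The sum $\sum v_i^2$ is linear in $Z$ by (7). The sum $-\sum\log v_i=-\frac12(\log\det\hat X+\log\det\hat S)$ has a positive definite Hessian.

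For the third term we use the trace minimization principle of Bai and Li [3]. For $\hat X,\hat S\succ0$, it states that

$$s_j:=v_1+\dots+v_j=\tfrac12\min\{\operatorname{tr}(P^T\hat XP+Q^T\hat SQ):\ P,Q\in\mathbb R^{n\times j},\ P^TQ=I\}.$$

Each $s_j$ is therefore concave in $Z$. Now $\sum u(v_i)$ is the maximum of $\sum[u(z_i)+u'(z_i)(v_i-z_i)]$ over $0<z_1\le\dots\le z_n$, and

$$\sum_iu'(z_i)v_i=u'(z_n)s_n+\sum_{j<n}\big(u'(z_j)-u'(z_{j+1})\big)s_j .$$

All coefficients on the right are nonpositive. Hence $\sum u(v_i)$ is convex, which proves the first claim.

It follows that $\Psi$ has at most one zero in each slice. Since $N\ge3$, every slice of the open set $\Omega'$ is connected and nonempty, so $\Omega'$ is connected. Finally, $F\ne0$ on $\Omega'$. The line minimizer exists by Lemma 2, is unique, and is analytic by the implicit function theorem. □

### 3.2. The search direction at $t=0$

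**Lemma 4**
If $t=0$ and $Z=Z_d\succ0$, then $\hat X\hat S=Z$ and $F(Z,0)=-g(Z)$. For $v>0$ and $Y\in\mathbf S^n$,

$$D_ZF(v^2I,0)\,Y=-g'(v^2)\,Y_d-\tfrac12\psi''(v)\,Y_o.\tag{11}$$

*Proof*
In the block-diagonal case, (8) gives $\hat W=\operatorname{diag}(Z_{11}^{-1/2},Z_{22}^{1/2})$, and $F=-g(Z)$ solves (9). This also proves (11) for $Y=Y_d$.

Now let $Z=v^2I+Y_o$. Apply (4) with $Q=\operatorname{diag}(v^{1/2}I,v^{-1/2}I)$ and $s=1$, which leaves off-diagonal blocks unchanged. The pair becomes $(vI+H,\ vI+K)$, where $H,K$ are off-diagonal and $H+K=Y_o$. To first order, the scaling matrix is $I+(H-K)/(2v)$ and the right side of (9) is

$$-v\phi(v)I-\phi(v)H-\tfrac12v\phi'(v)Y_o.$$

The dual direction at order zero is $-v\phi(v)\operatorname{diag}(I,0)$. The variation of the scaling matrix therefore adds $-\frac12\phi(v)(H-K)$ to the left side of (9).

These first-order terms are all off-diagonal. So $F_d$ does not change to first order, and

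$$F_o=\tfrac12\phi(v)(H-K)-\phi(v)H-\tfrac12v\phi'(v)Y_o=-\tfrac12\psi''(v)Y_o$$

to first order. □

Take a step of size $\alpha$ at $(v^2I,0)$ with $v>1$, and put $h=\alpha\phi(v)$. The step multiplies $v^2$ by $1-h$. We measure diagonal perturbations relative to $v^2$ and off-diagonal ones relative to $v$, so that updates do not affect them. By (10) and (11), the step multiplies them by

$$\lambda_d=\frac{1-\alpha g'(v^2)}{1-h}=1-\frac{h(\kappa(v)-1)}{2(1-h)},\qquad \lambda_o=\frac{1-h\kappa(v)/2}{\sqrt{1-h}}.\tag{12}$$

For $0<h<1$ we have $\lambda_d<1$. We also have $\lambda_o\ge\lambda_d$, because $1-h/2\ge\sqrt{1-h}\ge1-h$. By (6), it is $\lambda_o$ that governs the error.

**Lemma 5**
Consider finitely many step maps $T$, each analytic on $\Omega'$ with $\det D_ZT\not\equiv0$. Let $\mathcal B$ be a null set of states. Then the starts that are carried into $\mathcal B$ by some finite composition of these maps and $R$ form a null set.

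*Proof*
Since $\Omega'$ is connected, the zero set of the analytic function $\det D_ZT$ is null. Elsewhere $T$ is a local diffeomorphism. Thus preimages of null sets under $T$ are null, and the same is true for $R$. There are countably many compositions. □

## 4. Analysis of the error of the algorithm

### 4.1. Exact line search

In this subsection $T$ uses exact line search and $G=T\circ R$. We consider the conditions

$$\phi(\beta)\ge\theta,\qquad \kappa(\beta)<\frac{2\beta}{\beta+1},\qquad \tau\le\psi(1/\beta),\qquad n>2\tau\Big(\frac{\beta+1}{\beta-1}\Big)^2.\tag{13}$$

We show that an accurate run must approach the state $(I,0)$, and that almost no run can stay near that state.

**Lemma 6**
Assume (13) and $\Psi(Z,t)\le\tau$. Then $\Psi(R(Z,t))>\tau$. If also $t=0$, $Z_o=0$ and $Z\ne I$, then $\Psi(G(Z,0))<\Psi(Z,0)$.

*Proof*
By (F1), $\sum(v_i-1)^2\le2\tau$. Hence

$$\Big(\sum(\beta v_i-1)^2\Big)^{1/2}\ge(\beta-1)\sqrt n-\beta\sqrt{2\tau}>\sqrt{2\tau},$$

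and (F1) gives the first claim.

For the second, it suffices to test the step $\alpha_0=\theta/\phi(\beta)\le1$. By Lemma 4, the update and this step replace each $v_i=v$ by $v_+=\sqrt{w(\beta v)}$, where

$$w(z)=z^2\big(1-\alpha_0\phi(z)\big)=(1-\alpha_0)z^2+\frac{\alpha_0}r\,ze^{q/z}.$$

The function $w$ is positive and strictly convex, with $w(1)=w(\beta)=1$. The third condition in (13) gives $\beta v\ge1$.

If $v<1$, convexity gives $v_+\le1$, and $\phi(\beta v)<\phi(\beta)$ gives $v_+>v$. If $v>1$, the same two arguments give $1<v_+<v$. If $v=1$, then $v_+=1$. Thus $\psi(v_+)\le\psi(v)$, with equality only for $v=1$. □

**Lemma 7**
The state $(I,0)$ is a fixed point of $G$, and

$$D_ZG(I,0)\,Y=\lambda_d\Big(Y_d-\frac{\operatorname{tr}Y}nI\Big)+\lambda_oY_o,$$

where $\lambda_d,\lambda_o$ are given by (12) with $v=\beta$ and $h=\theta$. Under (13), $0<\lambda_d<1<\lambda_o$.

*Proof*
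The step $\alpha_0=\theta/\phi(\beta)$ takes $\beta^2I$ to $I$, where $\Psi=0$, so it is the exact step. In general,

$$D_ZT\,Y=MY+(D_Z\alpha\,Y)F,\qquad M=\mathrm{id}+\alpha D_ZF.\tag{14}$$

At $(\beta^2I,0)$ the direction $F$ is a nonzero multiple of $I$.

For $Z=I+Y$ and $t=0$, (8) gives $\hat X\hat S=I+Y+O(\|Y\|^2)$, so $\Psi=\frac18\psi''(1)\|Y\|^2+O(\|Y\|^3)$. Differentiating the optimality condition $\langle\nabla_Z\Psi\circ T,F\rangle=0$ at $(\beta^2I,0)$ now shows that $D_ZT\,Y$ has trace zero. It is therefore the traceless part of $MY$, and (11) gives the formula.

Under (13), $\lambda_d=\beta w'(\beta)/2>0$, because $w$ is strictly convex and $w(1)=w(\beta)$. The inequality $\lambda_o=\beta(1-\theta\kappa(\beta)/2)>1$ is equivalent to the second condition in (13). □

**Lemma 8**
Under (13), $\det D_ZT\not\equiv0$ on $\Omega'$.

*Proof*
Put $n_1=p$ and $n_2=n-p$. Take $t=0$ and $Z=\operatorname{diag}(x_1I_{n_1},x_2I_{n_2})$, with $x_1,x_2$ close to $\beta^2$ and $g'(x_1)\ne g'(x_2)$. By Lemma 7 and continuity, $M$ is invertible and $x\mapsto x-\alpha g(x)$ is strictly increasing near $\beta^2$. So the new values $x_i^+=x_i-\alpha g(x_i)$ are distinct.

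Suppose $D_ZT\,Y=0$ with $Y\ne0$. By (14), $Y$ is a multiple of $M^{-1}F$. We may thus take $Y$ block scalar, with entries $g(x_i)/(1-\alpha g'(x_i))$.

On block-scalar matrices the optimality condition reads

$$c_1+c_2=0,\qquad c_i=n_i\,\phi\big(\sqrt{x_i^+}\big)\,g(x_i).$$

Differentiate it along $Y$, which leaves the $x_i^+$ fixed to first order. This gives

$$c_1\frac{g'(x_1)}{1-\alpha g'(x_1)}+c_2\frac{g'(x_2)}{1-\alpha g'(x_2)}=0.$$

The two fractions differ, so $c_1=c_2=0$. Hence $x_1^+=x_2^+=1$, a contradiction. □

**Theorem 1**
Assume (13). For every regular problem there is $c>0$ such that, for almost every start, Algorithm 1 with exact line search satisfies

$$c\le\limsup_{k\to\infty}\frac{\mathrm{err}_k}{\sqrt{\mu_k}}<\infty.$$

*Proof*
The upper bound is Lemma 2. Choose $\zeta>0$ with $\lambda_d+2\zeta<1<\lambda_o-2\zeta$. Let $\mathcal N$ be a closed ball around $(I,0)$ on which $D_ZG$ is within $\zeta$ of $D_ZG(I,0)$ in operator norm. Let $\mathcal B$ be the closed set of states whose whole $G$-orbit lies in $\mathcal N$.

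We first show that $\mathcal B$ is null. Suppose that two states of $\mathcal N$ have the same $t$, and that their difference $Y$ satisfies $\|Y_d\|\le\|Y_o\|$. The difference $Y^+$ of their images then satisfies

$$\|Y_d^+\|\le(\lambda_d+2\zeta)\|Y_o\|,\qquad \|Y_o^+\|\ge(\lambda_o-2\zeta)\|Y_o\|.$$

If both states lie in $\mathcal B$, this can be iterated indefinitely, which forces $Y=0$. So $\mathcal B$ has at most one point for each value of $(Z_d,t)$, and Fubini's theorem applies. By Lemmas 5 and 8, almost no run enters $\mathcal B$.

By Lemmas 2 and 3, there is $\rho\in(0,\tau)$ with $\{\Psi\le\rho,\ |t|\le\rho\}\subset\mathcal N$. By Lemmas 6 and 7, the continuous function $\max\{\Psi,\rho\}-\Psi\circ G$ is positive on $\{\Psi\le\tau,\ Z_o=0,\ t=0\}$. Compactness yields $c'>0$ such that

$$\Psi\circ G\le\max\{\Psi,\rho\}-c'\qquad\text{whenever }\Psi\le\tau,\ \|Z_o\|\le c',\ |t|\le c'.\tag{15}$$

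Suppose that a run has $\|Z_o^k\|\le c'$ for all large $k$. By Lemma 6 and (15), each late outer iteration has exactly one step and so equals $G$. By (15), $\Psi$ eventually falls below $\rho$ and stays there. The run therefore enters $\mathcal B$.

Hence almost every run has $\|Z_o^k\|>c'$ infinitely often, and (6) completes the proof. □

### 4.2. Damped steps

Fix $\theta\in(0,1)$, $a>0$, $\ell\ge1$ and $\eta\in(0,1)$. In the rest of Section 4,

$$\tau=an,\qquad e\le r\le\ell\sqrt n,\qquad n\ge n_0(\theta,a,\ell,\eta),\tag{16}$$

where $n_0$ is sufficiently large and does not depend on the problem. Constants in $O_*(\cdot)$ and $\asymp$ depend only on $\theta,a,\ell$.

Let $\omega_-<1<\omega$ be the two solutions of $\psi(z)=a$. Put $\omega_0=\sqrt{1+2a}$, $J=[\frac{1+\omega}2,\,2\beta\omega]$ and

$$\gamma=\frac{\log\phi(\beta\omega)-\log\phi(\omega)}{2\log\beta}=\frac1{2\log\beta}\int_\omega^{\beta\omega}\frac{\kappa(z)-1}z\,dz.\tag{17}$$

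Since $\kappa$ decreases, $2\gamma\le\kappa(\omega)-1$.

**Definition 1**
A step is *damped* if $0<\alpha\psi''(v_1)\le\frac12$, the new point is strictly feasible, and $\Psi$ decreases by at least $\tilde\alpha\delta^2$. Let $\mathcal A\subset(0,\frac12]$ have at most $n^\ell$ elements. An *$\mathcal A$-run* is a run in which every step is damped and has size $\tilde\alpha$ or a size in $\mathcal A$.

The choice among the permitted steps is arbitrary. Throughout, we assume that either $\mathcal A=\emptyset$ or $a\ge\frac12$.

**Lemma 9**
The default step is damped. An outer iteration of an $\mathcal A$-run has at most $L=O_*(\sqrt n\log^2n)$ steps. Moreover,

$$\kappa(v)-1\asymp q\,r^{1/v-1}\quad(v\in J),\qquad \gamma\asymp r^{1/\omega-1}\asymp r^{1/\omega_0-1}.\tag{18}$$

*Proof*
From $|\psi'(v_1)|\le2\delta$ we get $r^{1/v_1-1}\le1+2\delta$, which is trivial if $v_1\ge1$. Hence, whenever $\delta\ge1$,

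$$\psi''(v_1)\le1+q(1+2\delta)\big(1+q^{-1}\log(1+2\delta)\big)^2\le\frac1{2\tilde\alpha}.\tag{19}$$

At a step we have $\delta^2\ge an/2$ by (F1), so (F3) gives the first claim. Since $1\le q=O_*(\log n)$, the decrease $\tilde\alpha\delta^2$ is at least of order $\sqrt n/\log^2n$. As $\bar\Psi=O_*(n)$, the bound on $L$ follows.

By (F1), $\omega\le1+\sqrt{2a}$. By (1),

$$0\le\omega^2-\omega_0^2=2\int_1^\omega r^{1/w-1}dw\le 2\omega^2/q .$$

Thus $r^{1/\omega}\asymp r^{1/\omega_0}$, and $\phi\asymp1$ on $J$. The first estimate in (18) follows from

$$\kappa(v)-1=r^{1/v-1}(qv^{-2}+v^{-1})/\phi(v).$$

The second follows by integration, since $-r^{1/z-1}$ is a primitive of $qz^{-2}r^{1/z-1}$. □

We now replace $Z$ by coordinates $(x,E)$, defined by

$$x=\frac{\operatorname{tr}Z}n,\qquad Z_d=x(I+E_d),\qquad Z_o=\sqrt x\,E_o .$$

The traceless matrix $E_d$ ranges over a space of dimension $N_d=N-N_o-1$. An update multiplies $x$ by $\beta^2$ and leaves $E$ unchanged. We call $v=\sqrt x$ the *level* of the state. By (7), $v\ge v_1$.

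**Lemma 10**
Suppose that an $\mathcal A$-run has $\mathrm{err}_k=O(\mu_k^{1/2+\sigma})$ with $0<\sigma\le\frac12$. Then $\|E_o\|=O(\mu^\sigma)$ and $E\to0$ along all its iterates, including the inner ones.

*Proof*
All iterates lie in a compact subset of $\Omega$. On this set $\|F_o\|=O(\|Z_o\|+t)$ by Lemma 4. Together with (6) and the bound $L$, this proves the first claim.

Let $\xi$ be the condition number of $Z_d$. Updates do not change it. Consider a state with $t=0$ and $Z_o=0$, and a step with $\alpha\psi''(v_1)\le\frac12$. The step acts on the eigenvalues of $Z$ by

$$y\mapsto y-\alpha g(y)=y\big(1-\alpha\phi(\sqrt y)\big).$$

This map is increasing for $y\ge v_1^2$ by (10). The factor $1-\alpha\phi(\sqrt y)$ is positive and strictly decreasing. So $\xi$ decreases strictly if $\xi>1$, and it stays equal to $1$ otherwise.

Fix $\rho>0$. For each of the finitely many step rules, the states with $\tau\le\Psi\le\bar\Psi$, $|t|\le1$ and $\alpha\psi''(v_1)\le\frac12$ form a compact set. As in (15), there is $c>0$ such that every late step satisfies $\xi^+\le\max\{\xi,1+\rho\}-c$. Infinitely many steps occur, since updates alone would send $\Psi$ to infinity. Hence $\xi\le1+\rho$ eventually. As $\rho$ is arbitrary, $E_d\to0$. □

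For a step at level $v$, let $h,\lambda_d,\lambda_o$ denote the quantities in (12) for the same step rule at the state $(v^2I,0)$.

**Lemma 11**
Let $\rho>0$ be small. Consider an outer iteration of an $\mathcal A$-run that begins with $\|E\|+t\le\rho$. Then $\|E\|+t=O(\rho)$ throughout it, and each step is taken at a level in $[\omega-O(\rho),\,\beta\omega+O(\rho)]$. Each step has $h\le\frac12$ and $\lambda_d\ge\frac12$, and it satisfies $x^+=(1-h)x+O(\rho)$ and

$$E_d^+=\lambda_dE_d+O(\|E\|^2+t),\qquad E_o^+=\lambda_oE_o+O(\|E\|^2+t).\tag{20}$$

For fixed $t$ and a fixed step rule, the map $(x,E)\mapsto(x^+,E^+)$ is injective on the set of states where such steps occur. Its Jacobian determinant there is at least $\frac14\lambda_d^{N_d+N_o}$.

*Proof*
For $\alpha\in\mathcal A$, let $J_\alpha$ be the interval $\{v\in J:\alpha\psi''(v)\le\frac12\}$. For the default rule let $J_\alpha=J$, on which the same inequality holds by (19). Since $v\ge v_1$, a damped step at a level in $J$ has its level in $J_\alpha$.

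At $(v^2I,0)$, the derivative of $\delta$ vanishes in traceless directions, by (7). So by Lemma 4, the derivative of the step map at $E=0$, $t=0$ is diagonal, with entries $\partial x^+/\partial x$, $\lambda_d$ and $\lambda_o$. For $v\in J_\alpha$, (10) and (12) give $h\le\frac12$ and $\lambda_o\ge\lambda_d\ge\frac12$.

For a constant step, $\partial x^+/\partial x=1-\alpha g'(x)\ge\frac12$. For the default step, $x^+=x-2\sqrt{x/n}\;\tilde\alpha\delta$. Here $\tilde\alpha\delta\le\frac18$ decreases with $x$, so $\partial x^+/\partial x\ge\frac78$.

Taylor's formula now gives the expansions on the convex set $\{\sqrt x\in J_\alpha,\ \|E\|+|t|=O(\rho)\}$, and continuity gives the determinant bound. The derivative has a positive definite symmetric part on this set, so the map is injective there.

It remains to locate the levels. We have $\Psi=n\psi(v)+O(\rho)$, and the following statements hold up to $O(\rho)$. The level lies in $[\omega_-,\omega]$ before the update and in $[\beta\omega_-,\beta\omega]$ after it. So the first step, if there is one, is taken at a level in $[\omega,\beta\omega]$. Such a step lowers the level, but not below $\omega\sqrt{1-h}$. This number is at least $1$, because either $a\ge\frac12$ and $\omega^2\ge2$, or $\mathcal A=\emptyset$ and $h=O_*(n^{-1/2})$. The next step is thus again taken at a level in $[\omega,\beta\omega]$. Induction over at most $L$ steps finishes the proof. □

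The next lemma rests on a count. To converge faster than the multipliers allow, a run must control at least $n-1$ off-diagonal coordinates. Its step choices carry only $O_*(\sqrt n\log^3n)$ bits per outer iteration.

**Lemma 12**
Let $0<\sigma<\sigma'\le\frac12$ with $\sigma'-\sigma\ge\eta\gamma/2$. Suppose that there are $c,\rho>0$ with the following property. Whenever $k$ consecutive outer iterations of an $\mathcal A$-run begin with $\|E\|+t\le\rho$, the product $\Lambda_k$ of the $\lambda_d$ over their steps satisfies

$$\Lambda_k\ge c\,(1-\theta)^{\sigma k}.\tag{21}$$

Then, for almost every start, no $\mathcal A$-run has $\mathrm{err}_k=O(\mu_k^{1/2+\sigma'})$.

*Proof*
We may decrease $\rho$. Let $\mathcal B_k$ be the Borel set of starts from which some $\mathcal A$-run has these two properties:

- $\|E\|+t\le\rho$ at the start and after each of the first $k$ outer iterations;
- $\|E_o\|\le(1-\theta)^{\sigma'i}$ throughout the $i$-th outer iteration, for $1\le i\le k$.

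By Lemma 10, a run with $\mathrm{err}_k=O(\mu_k^{1/2+\sigma'})$ enters $\bigcap_k\mathcal B_k$. The step maps satisfy the hypothesis of Lemma 5. For the default rule this was shown in the proof of Lemma 11. For a constant $\alpha\le\frac12$ it follows from (11) with $v$ large. It therefore suffices to show that the measure of $\mathcal B_k$ tends to zero.

For small $\rho$, (20) shows that each step in the $i$-th outer iteration satisfies

$$\|E_d^+\|\le2^{1/N}\lambda_d\|E_d\|+O\big((1-\theta)^{\sigma'i}\big).$$

Since $\lambda_d\le1$, after $k$ outer iterations we obtain from (21)

$$\|E_d\|=O\Big(2^{Lk/N}\Lambda_k\Big(1+\sum_{i\le k}\frac{(1-\theta)^{\sigma'i}}{\Lambda_i}\Big)\Big)=O\big(2^{Lk/N}\Lambda_k\big).\tag{22}$$

Fix the initial $t\le\rho$. Cover the corresponding slice of $\mathcal B_k$ by classes, according to the step rules used in each outer iteration and the integer $j$ with $2^{-j-1}<\Lambda_k\le2^{-j}$. There are at most $(n^\ell+2)^{Lk}(Lk+1)$ classes.

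On one class, the first $k$ outer iterations act as a single smooth map of $(x,E)$. By Lemma 11 and (21), this map is injective on the class, with Jacobian determinant at least

$$4^{-Lk}\,2^{-(j+1)N_d}\,c^{N_o}(1-\theta)^{\sigma N_ok}.$$

By (22) and the bound on $E_o$, the image of the class has volume

$$O\big(2^{Lk}\,2^{-jN_d}\,(1-\theta)^{\sigma'N_ok}\big).$$

Divide the volume by the determinant and sum over the classes. Uniformly in $t$, the slice has measure $O(k\,\Gamma^k)$, where

$$\Gamma=\big(8(n^\ell+2)\big)^L(1-\theta)^{\eta\gamma N_o/2}.$$

The logarithm of the first factor is $O_*(\sqrt n\log^3n)$. By (16), (18) and $N_o\ge n-1$, the product $\gamma N_o$ is at least of order $n^{1/2+1/(2\omega_0)}$. Thus $\Gamma<1$ for $n\ge n_0$. □

### 4.3. The error exponent

**Theorem 2**
Assume (16) and $\gamma\le\frac14$. On every regular problem, Algorithm 1 with the default step has the following properties.

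(a) For almost every start, $\displaystyle\limsup_{k\to\infty}\ \mathrm{err}_k\big/\mu_k^{1/2+(1+\eta)\gamma}=\infty$.

(b) On an open set of starts that contains all central points with small $\mu_0$, $\mathrm{err}_k=O\big(\mu_k^{1/2+(1-\eta)\gamma}\big)$.

*Proof*
Take $\mathcal A=\emptyset$. At $(v^2I,0)$ with $v\in J$ we have $\delta\asymp\sqrt n$, so

$$h\asymp h_*:=\frac q{\sqrt n\log^2n}.$$

By (16) and (18), $\kappa=O_*(1)$ and $h/(\kappa-1)=O_*(\log^{-2}n)$ on $J$. The logarithmic derivative of $\kappa-1$ is $O_*(q)$, and $qh_*=O_*(n^{-1/2})$. For both $\lambda=\lambda_d$ and $\lambda=\lambda_o$, (12) therefore gives

$$\log\lambda=-\frac h2\big(\kappa(v)-1\big)+O_*(h^2)=-\big(1+O_*(\log^{-2}n)\big)\int_{v\sqrt{1-h}}^{v}\frac{\kappa(z)-1}z\,dz.\tag{23}$$

Consider consecutive outer iterations that begin with $\|E\|+t\le\rho$, where $\rho$ is small. By Lemma 11, one that contains a step ends at level $\omega+O_*(h_*)$. The next one then also contains a step, and it moves the level from $\beta\omega+O_*(h_*)$ to $\omega+O_*(h_*)$.

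Sum (23) over this second outer iteration. The intervals of integration fit together up to $O(\rho)$. By (18), the shifts of the two endpoints change the integral in (17) by $O_*(qh_*\gamma)$. For $n\ge n_0$ and small $\rho$, the products of the $\lambda_d$ and of the $\lambda_o$ over this outer iteration thus lie in

$$\big[(1-\theta)^{(1+\eta/2)\gamma},\ (1-\theta)^{(1-\eta/2)\gamma}\big].\tag{24}$$

Only a bounded number of initial outer iterations are not covered by (24). These are the ones with no step, which multiply $x$ by $\beta^2$, and the first one with a step. So (21) holds with $\sigma=(1+\eta/2)\gamma$. Lemma 12 with $\sigma'=(1+\eta)\gamma$ proves (a).

For (b), take the starts with $\Psi<\tau$ and $\|E\|+t$ sufficiently small. By Lemmas 2 and 3, they include the central points with small $\mu_0$. The initial outer iterations enlarge $\|E\|+t$ by a bounded factor. After them, (20) and (24) give

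$$\|E^{k+1}\|\le(1-\theta)^{(1-\eta/2)\gamma}\|E^k\|+O\big(\|E^k\|^2+\sqrt{\mu_k}\big).$$

By induction, $\|E^k\|+t_k$ stays below $\rho$ and $\|E^k\|=O(\mu_k^{(1-\eta)\gamma})$. Now apply (6). □

**Theorem 3**
Assume (16), $a\ge\frac12$ and $s:=\kappa(\omega)-1\le\frac14$. Fix a regular problem and a set $\mathcal A$ as in Definition 1. For almost every start, every $\mathcal A$-run satisfies

$$\limsup_{k\to\infty}\ \mathrm{err}_k\big/\mu_k^{1/2+2s}=\infty.$$

*Proof*
Consider $k$ consecutive outer iterations that begin with $\|E\|+t\le\rho$. By Lemma 11, each of their steps has $h\le\frac12$ and $\kappa(v)-1\le s'$, where $s'=s+O(\rho)<1$. By (12) and Bernoulli's inequality,

$$\lambda_d\ge1-hs'\ge(1-h)^{s'}.$$

The coordinate $x$ stays bounded above and away from zero. An update divides it by $1-\theta$, and a step multiplies it by $(1-h)(1+O(\rho))$. So the product of the factors $1-h$ is at least a constant times $(1-\theta)^ke^{-O(\rho)k}$.

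For small $\rho$ this gives (21) with $\sigma=\frac32s$. Since $s/2\ge\gamma$, Lemma 12 applies with $\sigma'=2s$. □

## 5. Results for specific parameter values

The first corollary covers the fixed threshold used in the experiments of [5].

**Corollary 1**
Let $r$ be given by (2). Theorem 1 applies for any fixed $\theta$ and $\tau$ once $n$ is large. For $\theta=0.9$ and $\tau=3$, it applies for every $n\ge23$.

*Proof*
As $r\to\infty$, we have $\phi(\beta)\to1$, $\kappa(\beta)\to1$ and $\psi(1/\beta)\to\infty$. This gives (13) for large $n$.

For the stated values, $\beta=\sqrt{10}$ and $r>32$. Then $r^{1/\beta-1}<0.1$ and $q\,r^{1/\beta-1}<0.33$. The four conditions in (13) are verified as follows.

| Quantity | Bound | Required |
|---|---|---|
| $\phi(\beta)$ | $>0.96$ | $\ge0.9$ |
| $\kappa(\beta)$ | $<1.08$ | $<1.519\ldots$ |
| $\psi(1/\beta)$ | $\ge-0.45+(\frac12-\frac1\beta)r>5$ | $\ge3$ |
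| $2\tau(\beta+1)^2/(\beta-1)^2$ | $<22.3$ | $<n$ |

□

The second corollary covers the threshold of order $n$ used in the complexity analysis of [5].

**Corollary 2**
Fix $\theta$ and $a$, let $\tau=an$, and let $r$ be given by (2). For large $n$, Theorem 2 applies, and so does Theorem 3 if $a\ge\frac12$. Here

$$\gamma\asymp n^{-\frac12\left(1-1/\sqrt{1+2a}\right)},\qquad s\asymp\gamma\log n .$$

*Proof*
We have $r\asymp\sqrt n$, so this follows from (18). □

For example, $\tau=\frac32n$ gives an error exponent that exceeds $\frac12$ by an amount of order $n^{-1/4}$. The last result shows that the untuned kernel can attain full accuracy.

**Proposition 1**
Let $r=e$, $\theta=\frac12$ and $n\psi(\sqrt2)>\tau$. On every regular problem, exact line search gives $\mathrm{err}_k=O(\mu_k)$ on an open set of starts that contains all central points with small $\mu_0$.

*Proof*
Near $(I,0)$, an outer iteration equals $G$. Since $\kappa(\sqrt2)=2.90\ldots$, the multipliers in Lemma 7 satisfy $0<\lambda_d<0.05$ and $0<\lambda_o<0.39$. Hence, near that state,

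$$\|Z^{k+1}-I\|\le\tfrac12\|Z^k-I\|+O(t_k).$$

As $t_{k+1}=t_k/\sqrt2$, it follows that $\|Z^k-I\|=O(t_k)$. Now apply (6). □

Take $\theta=\frac12$, $\tau=3$, large $n$ and exact line search. For almost every start near the end of the central path, changing $r$ from $e$ to the value (2) turns an error of order $\varepsilon$ into one of order $\sqrt\varepsilon$.

## 6. Conclusions and further research

In the parameter ranges above, the gap guarantee of [5] cannot be turned into an error guarantee substantially better than $\sqrt\varepsilon$. This holds on every regular problem and for almost every start. For the default step, (17) and (18) quantify the trade-off. Raising $r$ from a constant to order $\sqrt n$ saves a factor $\log n$ in the iteration bound, and it makes the excess of the error exponent over $\frac12$ polynomially small. To guarantee an error $\varepsilon$, one must then reduce the gap to about $\varepsilon^2$.

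Our lower bounds hold along a subsequence of the iterates and for almost every $\mu_0$. We have not proved them for all large $k$ or for one prescribed $\mu_0$. They do not cover the fraction-to-the-boundary step used in the experiments of [5], or variants of the algorithm with extra centering steps. It also remains open whether the condition $\tau\le\psi(1/\beta)$ can be removed from Theorem 1, and what happens when the optimal solution is not unique.

## References

1. F. Alizadeh, J.-P. A. Haeberly, M. L. Overton, Complementarity and nondegeneracy in semidefinite programming. Math. Program., **77**: 111–128, 1997.
2. Y. Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim., **15**: 101–128, 2004.
3. Z. Bai, R.-C. Li, Minimization principles for the linear response eigenvalue problem I: Theory. SIAM J. Matrix Anal. Appl., **33**: 1075–1100, 2012.
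4. S. Basu, A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630, 2021.
5. B. Bounibane, R. Chalekh, Complexity analysis of primal-dual interior-point methods for semidefinite optimization based on a new type of kernel functions. Stat. Optim. Inf. Comput., **12**: 1745–1761, 2024.
6. A. J. Hoffman, On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, **49**: 263–265, 1952.
7. M. Kojima, M. Shida, S. Shindoh, Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math. Program., **80**: 129–160, 1998.
8. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht, Gradient descent only converges to minimizers. Proc. 29th Conference on Learning Theory, 1246–1257, 2016.
9. Z. Lu, R. D. C. Monteiro, Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$. SIAM J. Optim., **15**: 348–374, 2004.
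10. Z.-Q. Luo, J. F. Sturm, S. Zhang, Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim., **8**: 59–81, 1998.
11. A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.
12. Yu. E. Nesterov, M. J. Todd, Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res., **22**: 1–42, 1997.
13. J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program., **93**: 129–171, 2002.
14. C.-K. Sim, G. Zhao, Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem. Math. Program., **110**: 475–499, 2007.
15. S. Sremac, H. J. Woerdeman, H. Wolkowicz, Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.
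16. J. F. Sturm, Error bounds for linear matrix inequalities. SIAM J. Optim., **10**: 1228–1248, 2000.
17. S. Tatikonda, S. Mitter, Control under communication constraints. IEEE Trans. Automat. Control, **49**: 1056–1068, 2004.
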